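# Fixed-step affine scaling fails on every compact spectrahedron that is not a polytope

Claude

*Autonomous unpublished manuscript*

Barnes proved that a nondegenerate linear program can be solved by repeatedly minimizing its objective over an inscribed ellipsoid of fixed radius. We determine what becomes of this theorem for semidefinite programs whose feasible set is compact and contains a positive definite matrix. For almost every objective and every radius below 1, the solution attracts all nearby interior starting points if and only if it is an isolated extreme point. Otherwise there are open sets of starting points, arbitrarily near the solution, that lead to nonoptimal limits. The same holds for steps that go a fixed fraction, at most $2/3$, of the way to the boundary. Thus, unless the feasible set is a polytope, the method fails for a set of objectives of positive measure.

We then repair the method without changing its direction. Prescribed radii with $\sum R_k^3<\infty$ give convergence to the optimal value on all these problems if and only if $\sum_k R_k\exp(-\frac14\sum_{j<k}R_j^2)=\infty$. An adaptive rule always gives convergence to the optimal value, and has Barnes's linear rate for almost every objective.

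*Key words:* Affine scaling, semidefinite programming, extreme points, step size.

## 1. The algorithm

Our subject is the semidefinite program

$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$

in real symmetric matrices of order $n$, with the trace inner product. Throughout, the feasible set $P$ is compact and contains a positive definite matrix, and the objective is not constant on $P$. The optimal value is $v$. We put $\mathcal L=\ker\mathcal A$ and $d=\dim\mathcal L$. The words interior, boundary and open refer to the affine hull of $P$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the spectral or Euclidean norm, and $\dagger$ for the pseudoinverse.

For an interior point $X$ put

$$\hat V=X^{-1/2}VX^{-1/2},\qquad \|V\|_X=\|\hat V\|.$$

If $R<1$, the ellipsoid $\{X+V: V\in\mathcal L,\ \|V\|_X\le R\}$ lies in the interior of $P$. For diagonal matrices it is the ellipsoid of Barnes [2].

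Let $T$ be the orthogonal projection of $X^{1/2}CX^{1/2}$ on $\{\hat V:V\in\mathcal L\}$. The dual estimate $S=X^{-1/2}TX^{-1/2}$ satisfies

$$XSX\in\mathcal L,\qquad \langle C,V\rangle=\langle S,V\rangle=\langle T,\hat V\rangle\quad(V\in\mathcal L). \tag{1.2}$$

The minimizer over the ellipsoid therefore lies in the direction $-XSX$.

**Algorithm.** Start from an interior point $X_0$. Given $X=X_k$, choose $\tau>0$, put $U=\tau T$, and let $X_{k+1}$ be

$$X^+=X-\tau XSX=X^{1/2}(I-U)X^{1/2}. \tag{1.3}$$

The objective decreases by $\tau\|T\|^2=\|U\|^2/\tau$. We consider two fixed rules for $\tau$:

- **(S)** $\|U\|=R$, where $0<R<1$. This is minimization over the ellipsoid.
- **(L)** $\lambda_{\max}(U)=R$, where $0<R\le2/3$. This goes the fraction $R$ of the way to the boundary.

Muramatsu [7] found a semidefinite program on which affine scaling fails. The next theorem shows how general the failure is. An extreme point of $P$ is *isolated* if it is not a limit of other extreme points.

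**Theorem 1.1.** *Fix $P$. For almost every $C$, problem (1.1) has a unique solution $X^*$, and the following holds. Suppose $X^*$ is not an isolated extreme point. Then, for either rule and every admissible $R$, each neighborhood of $X^*$ contains a nonempty open set of starting points from which the iterates converge to a point that is not optimal.*

No nondegeneracy is assumed. The proof traps the iterates beside a moving face of $P$. They follow the central path of that face with parameter $\mu$, at distance $O(\mu^2)$ from the boundary. The parameter decreases geometrically, and the face comes to rest before it reaches $X^*$. Two lemmas find the faces, and two more analyze one step.

The algorithm is invariant under congruence, so we assume $I\in P$.

### The faces

We use two facts from real algebraic geometry.

(a) A semialgebraic set has finitely many components. After a closed semialgebraic subset of smaller dimension is removed, the domain of a semialgebraic map is an analytic manifold and the map is analytic [3].

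(b) *Puiseux's theorem with parameters* [9]. Let $g(u,\mu)$ be bounded and semialgebraic, where $u$ ranges over a semialgebraic analytic manifold and $0<\mu<1$. There is an integer $p\ge1$ with the following property. For each $u_0$ outside a closed set of smaller dimension, $g(u,t^p)$ agrees for small $t>0$ with a function analytic near $(u_0,0)$.

For $Y\in P$ let $\Pi(Y)$ be the orthogonal projector on $\ker Y$. The smallest face containing $Y$ is $F(Y)=\{Z\in P:Z\Pi(Y)=0\}$ [10]. Let $Z(Y,G,\mu)$ minimize

$$\langle G,Z\rangle-\mu\log\det(Z+\Pi(Y))$$

over the relative interior of $F(Y)$. This function is bounded and semialgebraic. Its limit $Z_0(Y,G)$ as $\mu\to0$ minimizes $\langle G,\cdot\rangle$ on $F(Y)$.

By (a), the boundary of $P$ has a dense open semialgebraic subset $\Omega$ that is an analytic manifold of dimension $d-1$, and on which $\Pi$ is analytic with differential of locally constant rank. There is an open set $\mathcal G$ of pairs $(Y,G)$, $Y\in\Omega$, of full measure, on which (b) applies to $Z$ and the rank of $Z_0$ is locally constant.

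Call $C$ *generic* if two conditions hold:

- the set $\{Y:(Y,C)\in\mathcal G\}$ is dense in $\Omega$;
- near $G=C$, fact (b) applies to $Z(I,G,\mu)$ and the rank of $Z_0(I,G)$ is constant.

By Fubini's theorem almost every $C$ is generic. Fix such a $C$.

**Lemma 1.2.** *Near each point of $\mathcal G$, the function $Z_0$ is analytic, $Z_0(Y,G)$ is the only minimizer of $\langle G,\cdot\rangle$ on $F(Y)$, and $Z=Z_0+O(\mu)$ uniformly. The same holds for $Y=I$ and $G$ near $C$. In particular, (1.1) has a unique solution.*

**Proof.** Analyticity follows from (b). The minimum over $F(Y)$ is a concave function of $G$ with the continuous supergradient $Z_0$. It is therefore differentiable, and the minimizer is unique.

Expand $Z=\sum_a Z_a\mu^a$, where $a=0,1/p,2/p,\dots$. The optimality condition for $Z$ gives

$$0\le\langle G,Z-Z_0\rangle=\mu\langle Z^\dagger,Z-Z_0\rangle\le n\mu .$$

Hence $\langle G,Z_a\rangle$ vanishes identically for $0<a<1$.

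Now $Z$ is the gradient in $G$ of the minimum that defines it, so $\partial_GZ$ is self-adjoint. Also, $Z$ depends on $(G,\mu)$ only through $G/\mu$. Thus

$$\nabla_G\langle G,Z\rangle=Z+(\partial_GZ)G=Z-\mu\,\partial_\mu Z.$$

Comparing coefficients gives $(1-a)Z_a=0$ for $0<a<1$. ∎

Put $\varphi(Y)=\langle C,Z_0(Y,C)\rangle$, the least objective value on $F(Y)$.

**Lemma 1.3.** *Suppose $X^*$ is not an isolated extreme point. For every $\varepsilon>0$ there is a $Y$ with $(Y,C)\in\mathcal G$, $\varphi(Y)<v+\varepsilon$ and $d\varphi(Y)\ne0$.*

**Proof.** Suppose not. Take a dense open semialgebraic subset of $\Omega$ on which $\varphi$ is analytic, and let $\Omega_\varepsilon$ be its part where $\langle C,Y\rangle<v+\varepsilon$. Note that $v\le\varphi(Y)\le\langle C,Y\rangle$.

By density $d\varphi=0$ on $\Omega_\varepsilon$, so $\varphi$ takes finitely many values there. After decreasing $\varepsilon$ we have $\varphi=v$ on $\Omega_\varepsilon$. Thus $X^*\in F(Y)$, and the segment $[X^*,Y]$ lies in the boundary, for $Y\in\Omega_\varepsilon$. By density the segment lies in the boundary for every boundary point $Y$ of value below $v+\varepsilon$.

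A ray from $X^*$ through an interior point therefore stays in $P$ up to the level $v+\varepsilon$. By taking limits, so does the ray through any other point of $P$. Hence $X^*$ is the only extreme point below that level, a contradiction. ∎

We work near a point given by Lemma 1.3. By the constant rank theorem, the projectors $\Pi(Y)$ form an embedded analytic manifold $\Pi(s)$, with $s$ in a ball of $\mathbb R^\kappa$. Choose an analytic $Y^\circ(s)\in\Omega$ with kernel projector $\Pi(s)$.

The objects $F,Z,Z_0,\varphi$ depend on $Y$ only through $s$, and $\nabla\varphi(s)\neq0$. Put

$$q=\operatorname{rank}\Pi,\qquad r=\operatorname{rank}Z_0,\qquad \nu=n-q-r,\qquad \mathcal L_s=\{V\in\mathcal L:V\Pi(s)=0\}.$$

Near $Y^\circ(s)$ the fibre of $\Pi$ is $Y^\circ(s)+\mathcal L_s$. Hence $\dim\mathcal L_s=d-1-\kappa$, and the orthogonal projection $Q(s)$ on $\mathcal L_s$ is analytic in $s$.

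Let $\Pi_\delta$ be the derivative of $\Pi(s)$ in the direction $\delta$. It maps the range and the kernel of $\Pi$ into each other, and its norm is comparable to $|\delta|$. If $\Pi(s+u\delta)Y(u)=0$ along a curve, then at $u=0$

$$\Pi\dot Y=-\Pi_\delta Y,\qquad \Pi\dot Y\Pi=0. \tag{1.4}$$

We represent interior points as

$$X=(1-h)Y+hI,\qquad Y\in\operatorname{relint}F(s),\quad 0<h<1. \tag{1.5}$$

These are local coordinates. Indeed, suppose $(1-h)\dot Y+\dot h(I-Y)=0$. Then (1.4) gives in turn $\dot h=0$, $\delta=0$ and $\dot Y=0$, and there are $d$ parameters.

Finally, define

$$L_s\delta=\Pi_\delta Z_0(s,C)^{1/2},\qquad \Gamma(s)=-\tfrac12(L_s^*)^\dagger\nabla\varphi(s).$$

After moving and shrinking the ball, we may assume that $L_s$ has constant rank. Then $\Gamma$ is continuous. From now on $s$ lies in a smaller concentric closed ball $\mathcal B$.

### One step

Fix $K>0$. Call the point (1.5) *$(\mu,\eta)$-centered* if $h\le K\mu^2$, $\mu\le\eta^4$, and

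$$|\langle C/\mu-Y^\dagger,V\rangle|\le\eta\|V\|_Y\qquad(V\in\mathcal L_s). \tag{1.6}$$

Here $\|V\|_Y$ is defined using $Y^\dagger$. The estimates below hold uniformly over such points as $\eta\to0$. Note that $\sqrt\mu\le\eta^2$.

**Lemma 1.4.** *At a centered point, $Y$ has $r$ eigenvalues of exact order $1$, $\nu$ of exact order $\mu$, and $q$ equal to zero. In the corresponding three blocks of an eigenbasis,*

$$\frac T\mu=\begin{pmatrix}0&A^{\mathrm T}&B^{\mathrm T}\\ A&I+H&0\\ B&0&0\end{pmatrix}+O(\eta^2),\qquad (2\|A\|^2+\|H\|^2)^{1/2}\le\eta+O(\eta^2). \tag{1.7}$$

*As an operator, $B=T_{31}/\mu$ equals $(\sqrt h/\mu)(\Gamma(s)+o(1))$. Moreover $\Gamma(s)\ne0$.*

**Proof.** Put $\Lambda=\langle Y^\dagger,Y^\circ(s)\rangle$ and take $V=Y^\circ(s)-Y$ in (1.6). Since $\|V\|_Y\le\Lambda+\sqrt n$, we get $\Lambda=O(1/\mu)$, and so $Y^\dagger=O(1/\mu)$.

The functional $\langle\mu Y^\dagger-C,\cdot\rangle$ on $\mathcal L_s$ consequently has Euclidean norm $O(\eta)$. Thus $Y=Z(s,G,\mu)$ for some $G=C+O(\eta)$. With $Z=Z_0(s,G)$, Lemma 1.2 gives $Y=Z+O(\mu)$. This proves the statement about eigenvalues. On the first two blocks, the eigenvalues of $X$ and $Y$ agree up to factors $1+O(\mu)$.

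We record three consequences. First, $Z_{21}=O(\mu)$. Since $Z$ has rank $r$, also $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}=O(\mu^2)$. With $E=\operatorname{diag}(0,I,0)$ this gives

$$Y-Z\in\mathcal L_s,\qquad \widehat{Y-Z}=E+O(\sqrt\mu). \tag{1.8}$$

Second, $Z$ is the unique minimizer on a face, so it is an extreme point of $P$. No nonzero $V\in\mathcal L$ can then have its range inside that of $Z$. The range of $Z$ is within $O(\mu)$ of the first block. By compactness, $\|V\|$ is bounded by a constant times the norm of its last two block columns. Hence

$$\|V\|=O(\sqrt\mu)\,\|V\|_X\qquad(V\in\mathcal L). \tag{1.9}$$

Third, let $V_\delta\in\mathcal L$ be the velocity at $u=0$ of the curve

$$Z_0(s+u\delta,G)+Q(s+u\delta)(Y-Z).$$

It satisfies (1.4) and equals $\dot Z+O(\mu|\delta|)$. Because the rank of $Z_0$ is constant, the compression of $\dot Z$ to $\ker Z$ vanishes, so $(V_\delta)_{22}=O(\mu|\delta|)$. Write $W'=(I-\Pi)W(I-\Pi)$ for the part of a matrix $W$ in the first two block rows and columns. Then

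$$(\hat V_\delta)'=O(\mu^{-1/2}|\delta|),\qquad \langle C,V_\delta\rangle=\nabla\varphi\cdot\delta+O(\eta|\delta|). \tag{1.10}$$

We next bound $S$. Put $M=1+\|T\|/\mu$, so that $S'=O(M)$. Since (1.5) gives coordinates, we can write

$$XSX=V+hV_\delta+a(I-Y),\qquad V\in\mathcal L_s.$$

By (1.4),

$$\Pi S(I-\Pi)=-\Pi_\delta YX^{-1},\qquad \Pi S\Pi=(a/h^2)\Pi,$$

and $YX^{-1}=I-\Pi+O(\mu)$. We apply the identity $\langle S,W\rangle=\langle C,W\rangle$ to three kinds of $W\in\mathcal L$.

For $W=\partial_\delta Y^\circ$ it gives $\langle\Pi_\delta YX^{-1},\Pi_\delta Y^\circ\rangle=O(M|\delta|)$. The left side is at least a positive constant times $|\delta|^2$. Hence $\delta=O(M)$.

For $W=I-Y$ it gives $a=O(Mh^2)$. Thus $S=O(M)$, and by (1.10),

$$T'=\hat V+O(M\mu^{3/2}). \tag{1.11}$$

For $W=V_\gamma$, with $\gamma$ arbitrary, use (1.10) and $Y=Z_0(s,C)+O(\eta)$. The result is

$$2L_s^*L_s\delta=\nabla\varphi+O(M\eta). \tag{1.12}$$

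Hence $L_s\delta=-\Gamma+O(M\eta)$. Since $X^{1/2}=Z_0(s,C)^{1/2}+o(1)$,

$$\Pi T(I-\Pi)=\sqrt h\,(\Gamma+M\,o(1)). \tag{1.13}$$

By (1.6), $\langle T',\hat V\rangle=\langle C,V\rangle=O(\mu)\|\hat V\|$. With (1.11) this gives $T'=O(\mu)+O(M\mu^{3/2})$. Also $T_{33}=O(Mh)$. Together with (1.13), these bounds say that $M=O(1)+M\,o(1)$. Therefore $M=O(1)$.

It follows that $T_{32}$ and $T_{33}$ are $O(\mu^{3/2})$. By (1.9), so is $T_{11}$. Equation (1.13) gives the formula for $B$.

By (1.8) and (1.11), the matrix $T'/\mu-E$ is within $O(\sqrt\mu)$ of the space $\{\hat W:W\in\mathcal L_s\}$. For $W\in\mathcal L_s$, (1.9) gives

$$\langle Y^\dagger,W\rangle=\langle E,\hat W\rangle+O(\sqrt\mu)\|\hat W\|.$$

So by (1.6) the projection of $T'/\mu-E$ on that space has norm at most $\eta+O(\sqrt\mu)$. This proves (1.7).

Finally, apply (1.12) with $Y=Z(s,C,\mu)$, $h=K\mu^2$ and $\eta=\mu^{1/4}\to0$. It gives $2L_s^*\Gamma=-\nabla\varphi\ne0$. ∎

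**Lemma 1.5.** *Fix $\theta_0>0$. Let a step of type (S) or (L) be taken from a $(\mu,\eta)$-centered point, and suppose that $\theta=\tau\mu\in[\theta_0,2/5]$. If $\eta$ is small, then $X^+$ has a representation (1.5) with*

$$s^+=s+O(\sqrt\mu),\qquad h^+/h=1-\beta+o(1),\qquad \beta=\theta^2\|B\|^2/q\le\tfrac12.$$

*It satisfies (1.6) with $\mu^+=(1-\theta)\mu$ and $\eta^+=(1-\theta)^{1/4}\eta$.*

**Proof.** Under (S) we have $2\theta^2\|B\|^2\le R^2$. Under (L), (1.7) gives $\theta|B|\le2/3+o(1)$. In both cases $\theta^2|B|^2\le1/2$, and so $\beta\le1/2$.

The matrix $U$ is bounded and $U\preceq RI$. Each point of the segment $[X,X^+]$ thus lies between two fixed positive multiples of $X$. Its $q$ smallest eigenvalues are $O(h)$, and the others are at least a constant times $\mu$. A unit vector $z$ in the eigenspace of the $q$ smallest has $z^{\mathrm T}Xz=O(h)$. The projector on that eigenspace is therefore $\Pi(s)+O(\sqrt\mu)$.

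The points of the segment that have a representation (1.5) form an open subset of it, because (1.5) gives coordinates. They also form a closed subset, because their parameters stay within $O(\sqrt\mu)$ of $s$ and the eigenvalue gap persists in the limit. Hence $X^+$ has such a representation.

Factor $I-U=JJ^{\mathrm T}$, with $J$ block lower triangular and with positive definite diagonal blocks. From (1.7),

$$J=\begin{pmatrix}I&0&0\\ -\theta A&((1-\theta)I-\theta H)^{1/2}&0\\ -\theta B&-\theta^2BA^{\mathrm T}/\sqrt{1-\theta}&(I-\theta^2BB^{\mathrm T})^{1/2}\end{pmatrix}+O(\eta^2).$$

Put $\Phi=X^{1/2}J$, so that $X^+=\Phi\Phi^{\mathrm T}$.

The last diagonal block of $(X^+)^{-1}$ is $h^{-1}J_{33}^{-2}$. On the other hand, $(X^+)^{-1}=\Pi(s^+)/h^++O(1/\mu)$. Therefore $J_{33}^2=(h^+/h)I+o(1)$. Taking traces gives the formula for $h^+$.

The matrix $\Phi^{\mathrm T}S\Phi/\mu^+=J^{\mathrm T}TJ/\mu^+$ is bounded. Multiplication shows that, up to $O(\eta^2)$, its blocks $(2,1)$ and $(2,2)$ are $A^+$ and $I+H^+$, where

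$$A^+=\sqrt{1-\theta}\;A\left(I-\frac{\theta^2B^{\mathrm T}B}{(1-\theta)^2}\right),\qquad H^+=\frac{1-2\theta}{1-\theta}\,H. \tag{1.14}$$

The matrix in parentheses has its eigenvalues in $[-1,1]$, and $0\le(1-2\theta)/(1-\theta)\le\sqrt{1-\theta}$. Thus both $\|A\|$ and $\|H\|$ shrink by at least the factor $\sqrt{1-\theta}$.

Let $V\in\mathcal L_{s^+}$ with $\|V\|_{Y^+}=1$, and put $W=\Phi^{-1}V\Phi^{-\mathrm T}$. Then

$$\|W\|=1+O(\mu),\qquad \langle(Y^+)^\dagger,V\rangle=\operatorname{tr}W+O(\mu).$$

By (1.9), $W_{11}=O(\sqrt\mu)$.

The last block row and column of $W$ are also $O(\sqrt\mu)$. To see this, let $z$ be a unit vector in the range of $\Pi(s^+)$. Then $W$ annihilates $\Phi^{\mathrm T}z=h^+\Phi^{-1}z$. This vector has length $\sqrt{h^+}$, and its first two blocks are $O(h^+/\sqrt\mu)$. So $W$ annihilates a $q$-dimensional space within $O(\sqrt\mu)$ of the third block.

Consequently

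$$\langle C/\mu^+-(Y^+)^\dagger,V\rangle=2\langle A^+,W_{21}\rangle+\langle H^+,W_{22}\rangle+O(\eta^2).$$

The absolute value is at most $\sqrt{1-\theta}\,\eta+O(\eta^2)$. Since $\theta\ge\theta_0$, this is at most $\eta^+$ for small $\eta$. ∎

**Remark 1.6.** The same proofs apply to the face $P$ itself, by the last part of Lemma 1.2. In that case $\Pi=0$, $X=Y$, $\mathcal L_s=\mathcal L$ and $r=\operatorname{rank}X^*$. The third block and the variables $s,h,\delta,a$ are absent. Formula (1.7) and the last assertion of Lemma 1.5 remain valid.

### Proof of Theorem 1.1

It remains to keep $h/\mu^2$ and $\theta$ in their ranges. Define

$$\begin{aligned}\rho&=2h\|\Gamma(s)\|^2/\mu^2,&\psi(\rho)&=\sqrt{\nu+\rho}&&\text{for (S)},\\ \rho&=h|\Gamma(s)|^2/\mu^2,&\psi(\rho)&=\max\{\min(\nu,1),\sqrt\rho\}&&\text{for (L)}.\end{aligned}$$

The function $\psi$ is nondecreasing, while $\psi(\rho)/\sqrt\rho$ is nonincreasing with limit 1. Put $\Theta(\rho)=R/\psi(\rho)$, and let $\rho_1\ge0$ be least with $\psi(\rho_1)\ge3R$.

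As $\rho\to\infty$ we have $\Theta\to0$ and $\Theta^2\rho\to R^2$. We can therefore choose $\rho_2>\rho_1$ so that

$$\frac{1-\Theta^2\rho/(2q)}{(1-\Theta)^2}\le1-\frac{R^2}{4q}\qquad(\rho\ge\rho_2). \tag{1.15}$$

Since $\Gamma$ is continuous and nonzero, we can choose $K$ so that $\rho\le3\rho_2$ implies $h\le K\mu^2$ on $\mathcal B$. Put $\theta_0=\Theta(3\rho_2)/2$.

Consider a $(\mu,\mu^{1/4})$-centered point with $\rho_1\le\rho\le3\rho_2$ and $\mu$ small. Lemma 1.4 gives

$$\theta=\Theta(\rho)+o(1),\qquad \beta\ge\Theta^2\rho/(2q)-o(1).$$

Since $\Theta\le1/3$, Lemma 1.5 applies, and

$$\omega=\frac{\rho^+}{\rho}=\frac{1-\beta}{(1-\Theta)^2}+o(1).$$

Always $\omega<3$. If $\rho\ge\rho_2$, then $\omega<1$ by (1.15). Hence $\rho^+\le3\rho_2$.

If $\omega\ge1$, then $\rho^+\ge\rho_1$. If $\omega<1$, the bound $\beta\le1/2$ gives

$$\Theta(\rho^+)\le\Theta/\sqrt\omega\le\sqrt2\,\Theta(1-\Theta)+o(1)\le\frac{2\sqrt2}9+o(1)<\frac13,$$

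and again $\rho^+\ge\rho_1$. Thus $X^+$ satisfies the same hypotheses as $X$, with $\mu^+\le(1-\theta_0)\mu$, provided that $s^+\in\mathcal B$.

Start with $s_0$ at the center of $\mathcal B$, $Y=Z(s_0,C,\mu_0)$ and $\rho=\rho_2$. The left side of (1.6) is then zero, so all sufficiently close points satisfy the hypotheses as well. From any of them, the total movement of $s$ is $O(\sum_k\sqrt{\mu_k})=O(\sqrt{\mu_0})$. For small $\mu_0$ the induction therefore continues forever, and $s_k\to s_\infty\in\mathcal B$.

Since $X_k=Z_0(s_k,C)+O(\mu_k^{1/4})$, the iterates converge to $Z_0(s_\infty,C)$. Its value $\varphi(s_\infty)$ exceeds $v$, because $\varphi\ge v$ and $\nabla\varphi(s_\infty)\neq0$.

By Lemma 1.3 the starting values can be made arbitrarily close to $v$. Since the solution is unique and $P$ is compact, the starting points can be placed in any neighborhood of $X^*$. ∎

## 2. The rate of convergence

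At an isolated extreme point, Barnes's estimate survives.

**Theorem 2.1.** *Suppose the solution $X^*$ is unique, is an isolated extreme point, and has rank $r$. Under either rule, the iterates converge to $X^*$ from every interior point sufficiently near it. The gaps $\gamma_k=\langle C,X_k\rangle-v$ satisfy*

$$\gamma_{k+1}\le\left(1-\frac R{\sqrt{n-r+\varepsilon_k}}\right)\gamma_k,\qquad\varepsilon_k\to0.$$

**Proof.** The other extreme points have values at least $v+g$, for some $g>0$. Suppose $\gamma_0\le g/2$. Writing $X_k$ as a convex combination of extreme points gives $X_k\succeq(1-\gamma_k/g)X^*$.

The nonzero eigenvalues $w_1,\dots,w_r$ of $W=X_k^{-1/2}X^*X_k^{-1/2}$ are thus at most $(1-\gamma_k/g)^{-1}\le2$. Put $\varepsilon_k=\sum_i(1-w_i)^2\le r$. Then

$$\gamma_k=\langle T,I-W\rangle\le\|T\|\sqrt{n-r+\varepsilon_k}.$$

Each step decreases the objective by at least $R\|T\|$. This proves the inequality, and hence $X_k\to X^*$.

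The compression of $X_k^{-1}$ to the range of $X^*$ dominates the inverse of the compression of $X_k$. So $\liminf w_i\ge1$, and $\varepsilon_k\to0$. ∎

For global results we use the following consequence of (1.3):

$$X_{k+1}^{-1}=X_k^{-1}+\tau_kS_k+E_k,\qquad 0\preceq E_k\preceq\frac{R_k^2}{1-R_k}X_k^{-1}. \tag{2.1}$$

Here $R_k=\|U_k\|<1$ and $E_k=X_k^{-1/2}U_k^2(I-U_k)^{-1}X_k^{-1/2}$. For $Y\in P$, (1.2) gives

$$\tau_k\langle S_k,Y\rangle=\operatorname{tr}U_k+\tau_k\langle C,Y-X_k\rangle. \tag{2.2}$$

Put $t_k=\sum_{j<k}\tau_j$.

**Theorem 2.2.** *Suppose $P$ is a polytope, not necessarily consisting of diagonal matrices. Under rule (S) with $R<1/(1+\sqrt n)$, for every objective and interior starting point,*

$$\limsup_{k\to\infty}\,(\langle C,X_k\rangle-v)^{1/k}\le(1+R/\sqrt n)^{-1}.$$

**Proof.** Let $v_\infty$ be the limit of the objective values, and put $g_k=\langle C,X_k\rangle-v_\infty$. Since $g_k-g_{k+1}=R^2/\tau_k$, we have $\tau_k\to\infty$.

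For a vertex $Y$ put $c_Y=\langle C,Y\rangle-v_\infty$ and $\Lambda_k(Y)=\langle X_k^{-1},Y\rangle$. The right side of (2.2) is $\tau_k(c_Y+o(1))$. If $c_Y>0$, (2.1) therefore gives $\Lambda_k(Y)\ge(1-o(1))t_kc_Y$. Write $X_k=\sum\lambda_YY$ as a convex combination of the finitely many vertices. Then

$$n=\sum\lambda_Y\Lambda_k(Y)\ge(1-o(1))\,t_kg_k. \tag{2.3}$$

It follows that

$$\left(\frac{g_k}{g_{k+1}}-1\right)\left(\frac{t_{k+1}}{t_k}-1\right)=\frac{R^2}{g_{k+1}t_k}\ge\frac{R^2}n-o(1).$$

Since $(1+x)(1+y)\ge(1+\sqrt{xy})^2$, the ratio $t_k/g_k$ grows by a factor of at least $(1+R/\sqrt n)^2-o(1)$ at each step. Also $t_{k+1}^2\ge t_k\tau_k\ge R^2t_k/g_k$. Hence

$$\liminf t_k^{1/k}\ge1+R/\sqrt n. \tag{2.4}$$

Suppose some $c_Y<0$, and put $a=R^2/(1-R)$. For large $k$,

$$0<\Lambda_{k+1}(Y)\le(1+a)\Lambda_k(Y)-\tau_k|c_Y|/2.$$

Then $\Lambda_k(Y)$, $\tau_k$ and $t_k$ are all $O((1+a)^k)$. This contradicts (2.4), because $a<R/\sqrt n$. So $v_\infty=v$, and (2.3) and (2.4) give the rate. ∎

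**Corollary 2.3.** *(i) For almost every $C$, and under either rule, $X^*$ attracts all nearby interior points if and only if it is an isolated extreme point.*

*(ii) If $P$ is not a polytope, the failure in Theorem 1.1 occurs for a set of objectives of positive measure. Hence rule (S) with $R<1/(1+\sqrt n)$ gives convergence to the optimal value, for all objectives and interior starts, if and only if $P$ is a polytope.*

**Proof.** Part (i) combines Theorems 1.1 and 2.1. For (ii), the extreme points form a semialgebraic set, so only finitely many are isolated. If almost every objective were minimized at one of these, $P$ would be their convex hull. Now apply Theorems 1.1 and 2.2. ∎

Often there are no isolated extreme points at all, and the failure then occurs for almost every objective. A point $X$ is extreme exactly when no nonzero element of $\mathcal L$ has its range inside that of $X$. Among feasible matrices of a fixed rank this is an open condition. Two examples follow.

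*Generic constraints.* Let $\mathcal A$ be surjective, and suppose $d$ is not of the form $j(j+1)/2$. By Sard's theorem, for almost every $b$ the feasible matrices of corank $j$ form a manifold, possibly empty, of dimension $d-j(j+1)/2\neq0$. So no extreme point is isolated. These problems are primal nondegenerate in the sense of [1].

*The max-cut relaxation.* Let $P=\{X\succeq0:X_{ii}=1\}$ with $n\ge3$. An extreme point of rank at least 2 can be moved within its rank by moving one Gram vector. A point of rank 1 is a limit of Gram matrices of planar unit vectors that span at least three distinct lines. These matrices are extreme, because a binary quadratic form that vanishes on three lines is zero. Again no extreme point is isolated.

## 3. A convergent version of the method

We now keep the direction and let the radius $R_k=\|U_k\|\in(0,1)$ vary.

**Theorem 3.1.** *Let radii with $\sum R_k^3<\infty$ be prescribed. The objective values converge to $v$, for every problem (1.1) and every interior start, if and only if*

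$$\sum_kR_k\exp\Big(-\frac14\sum_{j<k}R_j^2\Big)=\infty. \tag{3.1}$$

*In particular, if $R_k=\alpha/\sqrt k$ for large $k$, the condition is $\alpha\le\sqrt2$.*

**Proof.** *Sufficiency.* Let $W\succeq0$ have trace 1, and let $\|U\|=R\le1/2$. We claim that

$$\log\langle(I-U)^{-1},W\rangle\le\langle U,W\rangle+R^2/2+O(R^3). \tag{3.2}$$

Diagonalize $U$, with eigenvalues $u_i$, and let $w_i$ be the diagonal entries of $W$. Put $m_1=\sum w_iu_i$ and $m_2=\sum w_iu_i^2$. The left side of (3.2) is $m_1+m_2-m_1^2/2+O(R^3)$. By the Cauchy–Schwarz inequality and $w_i+w_j\le1$,

$$m_2-m_1^2=\sum_{i<j}w_iw_j(u_i-u_j)^2\le\sum_{i<j}(w_ju_i^2+w_iu_j^2)=R^2-m_2.$$

This proves (3.2).

Suppose the gaps stay above some $\gamma>0$. Let $X^*$ be optimal and put $\Lambda_k=\langle X_k^{-1},X^*\rangle$. These numbers are bounded away from zero, because $P$ is compact and cannot contain $0$. The decreases $\delta_k=R_k^2/\tau_k$ are summable, and

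$$\operatorname{tr}U_k\le\sqrt nR_k\le\gamma\tau_k/2+n\delta_k/(2\gamma).$$

Apply (3.2) with $W=X_k^{-1/2}X^*X_k^{-1/2}/\Lambda_k$ and use (2.2). We obtain

$$\log\Lambda_{k+1}\le\log\Lambda_k-\xi_k+R_k^2/2+e_k,\qquad \xi_k=\frac{\gamma\tau_k}{2\Lambda_k},$$

with $e_k\ge0$ and $\sum e_k<\infty$. The $\xi_k$ are bounded, since (2.2) gives $\gamma\tau_k\le\sqrt n+\Lambda_k$.

Put $D_k=\exp\sum_{j<k}(R_j^2/2+e_j)$ and $\ell_k=\Lambda_k/D_k$. Then

$$\ell_k-\ell_{k+1}\ge\ell_k(1-e^{-\xi_k})\ge c\,\tau_k/D_k$$

for some $c>0$. Hence $\sum\tau_k/D_k<\infty$, and

$$\sum R_kD_k^{-1/2}\le\Big(\sum\tau_k/D_k\Big)^{1/2}\Big(\sum\delta_k\Big)^{1/2}<\infty.$$

This contradicts (3.1).

*Necessity.* Minimize $x$ subject to

$$\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}\succeq0.$$

The optimal value is $-1$. Put $z=(x,y)^{\mathrm T}$ and $h=1-|z|^2$. The squared local norm has the matrix $2I/h+4zz^{\mathrm T}/h^2$.

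Start with $x_0=0$, so that $x_k\le0$ for all $k$. Since $z$ is an eigenvector of this matrix, the step $\Delta$ has $u=z^{\mathrm T}\Delta/h\ge0$. Also $R_k^2=2|\Delta|^2/h+4u^2$, so $u\le1/2$. Therefore

$$|\Delta|\le R_k\sqrt{h_k/2},\qquad h_{k+1}=h_k(1-R_k^2/2-2u+2u^2)\le h_k(1-R_k^2/2). \tag{3.3}$$

The total movement is at most $\sqrt{h_0/2}$ times the series in (3.1). If that series converges and $h_0$ is small, $x_k$ stays away from $-1$. ∎

Inequalities (3.3) also give $|\Delta|^2\le h_k-h_{k+1}$, and so $|x_k|\le\sqrt{kh_0}$. On this example every choice of radii below 1, adaptive or not, needs at least $1/(4h_0)$ steps to halve the gap. A slow initial phase is thus unavoidable. The following rule makes it finite for almost every objective.

**Safeguarded rule.** Fix $0<R\le1/3$. At step $k$, let $j$ be the number of full steps taken so far. Test whether some $\mu>0$ satisfies

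$$|\langle C/\mu-X_k^{-1},V\rangle|\le\frac{\|V\|_{X_k}}{j+2}\qquad(V\in\mathcal L). \tag{3.4}$$

If so, take a *full step*, with $R_k=R$. Otherwise take $R_k=(k+2)^{-2/3}$.

The test is a quadratic inequality in $1/\mu$. It costs one further projection, that of $I$, on the space already used to compute $T$.

**Theorem 3.2.** *Under the safeguarded rule, the gaps $\gamma_k$ tend to zero for every problem (1.1) and every interior start. For each $P$ and almost every $C$, and from every interior start, all but finitely many steps are full, and*

$$\lim_{k\to\infty}\frac{\gamma_{k+1}}{\gamma_k}=1-\frac R{\sqrt{n-r}},\qquad r=\operatorname{rank}X^*.$$

**Proof.** If there are finitely many full steps, the radii actually used satisfy the conditions of Theorem 3.1, and $\gamma_k\to0$.

At a full step put $V=X^*-X_k$ and $\Lambda=\langle X_k^{-1},X^*\rangle$. Then $\|V\|_{X_k}\le\Lambda+\sqrt n$, and (3.4) gives $\Lambda-n\le(\Lambda+\sqrt n)/2$. Hence $\|V\|_{X_k}\le4n$, and

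$$\gamma_{k+1}\le(1-R/(4n))\gamma_k. \tag{3.5}$$

So $\gamma_k\to0$ when there are infinitely many full steps as well.

Now let $C$ be generic. The solution is unique, and $X_k\to X^*$.

We first show that there are infinitely many full steps. Suppose not. Then the numbers $a_i=R_i^2/(1-R_i)$ are summable. By (2.1), for $V\in\mathcal L$,

$$\langle X_k^{-1}-t_kC,V\rangle=\langle X_0^{-1},V\rangle+\sum_{i<k}\langle E_i,V\rangle. \tag{3.6}$$

Let $N_k$ be the maximum of $\langle X_k^{-1},Y\rangle$ over those $Y\in P$ with $\langle C,Y\rangle\le\langle C,X_k\rangle$. Taking $V=Y-X_k$ in (3.6) gives

$$N_k\le n+N_0+\sum_{i<k}a_iN_i.$$

So the $N_k$ are bounded, by $N$ say.

If $\|V\|_{X_k}\le1$, then $-X_k\preceq V\preceq X_k$, and so $|\langle E_i,V\rangle|\le a_iN$ for $i<k$. Moreover $X_k\pm V\in P$ and $X_k$ tends to an extreme point. Hence these $V$ tend to zero uniformly. By dominated convergence, the right side of (3.6) tends to zero uniformly over them. Since $j$ is eventually constant, (3.4) eventually holds with $\mu=1/t_k$. This is a contradiction.

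Next, at a late full step we have $\mu=O(\gamma_k)$. Indeed, with $I\in P$ as before, taking $V=I-X_k$ in (3.4) gives

$$\operatorname{tr}X_k^{-1}\le3n+O(1/\mu).$$

On the other hand $\lambda_{\min}(X_k)=O(\gamma_k)$, because $P$ contains the ball of radius $\lambda_{\min}(X_k)$ about $X_k$.

Put $\eta=1/(j+2)$. By (3.5), $\mu\le\eta^4$ for large $j$, so Remark 1.6 applies. It gives

$$\|T_k\|=\mu(\sqrt{n-r}+o(1)),\qquad \theta=R/\sqrt{n-r}+o(1).$$

The next point satisfies the centering inequality with parameter $(1-\theta)\mu$ and tolerance $(1-\theta)^{1/4}/(j+2)$. For large $j$ this tolerance is at most $1/(j+3)$. Hence all later steps are full, and

$$\|T_{k+1}\|/\|T_k\|\to1-R/\sqrt{n-r}.$$

Since $\gamma_k=R\sum_{i\ge k}\|T_i\|$ for large $k$, the gaps have the same limiting ratio. ∎

## 4. Acknowledgments

The algorithm is due to Dikin [5]. It was found again by Barnes [2] and by Vanderbei, Meketon and Freedman [15]. The Cauchy–Schwarz estimate in Theorem 2.1 is Barnes's. For degenerate linear programs, Tseng and Luo [13] proved convergence to an optimum for very small steps, and Tsuchiya and Muramatsu [14] proved it for step fractions up to $2/3$. The interest of Theorem 2.2 therefore lies in nondiagonal descriptions of polytopes. The recursion for reciprocals behind (2.1) and the factor $(1-2\theta)/(1-\theta)$ in (1.14) come from that linear programming literature. Conditions (1.6) and (3.4) use the proximity measure of Roos and Vial [12].

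The closest earlier result is Muramatsu's nondegenerate example [7]. The computation (3.3) is in the same spirit. Muramatsu and Vanderbei [8] gave an example for primal-dual affine scaling. Theorem 1.1 replaces particular examples by a criterion valid on every compact, strictly feasible spectrahedron. Its use of semialgebraic geometry to choose the objective follows the approach of Bolte, Daniilidis and Lewis [4].

The continuous trajectories for semidefinite programs were studied by Goldfarb and Scheinberg [6]. Renegar and Sondjaja [11] obtained a polynomial variant by replacing the ellipsoid with a cone, which changes the direction. Section 3 changes only the radius, and claims no polynomial bound. Unbounded feasible sets and fixed step fractions above $2/3$ are not treated here.

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Mathematical Programming* 77 (1997) 111–128.

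[2] E.R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* 36 (1986) 174–182.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[4] J. Bolte, A. Daniilidis and A.S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research* 36 (2011) 55–70.

[5] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Doklady Akademii Nauk SSSR* 174 (1967) 747–748.

[6] D. Goldfarb and K. Scheinberg, "Interior point trajectories in semidefinite programming," *SIAM Journal on Optimization* 8 (1998) 871–886.

[7] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming," *Mathematical Programming* 83 (1998) 393–406.

[8] M. Muramatsu and R.J. Vanderbei, "Primal-dual affine-scaling algorithms fail for semidefinite programming," *Mathematics of Operations Research* 24 (1999) 149–175.

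[9] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bulletin of the Polish Academy of Sciences, Mathematics* 32 (1984) 555–560.

[10] M. Ramana and A.J. Goldman, "Some geometric results in semidefinite programming," *Journal of Global Optimization* 7 (1995) 33–50.

[11] J. Renegar and M. Sondjaja, "A polynomial-time affine-scaling method for semidefinite and hyperbolic programming," arXiv:1410.6734, 2014.

[12] C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54 (1992) 295–305.

[13] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[14] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

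[15] R.J. Vanderbei, M.S. Meketon and B.A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* 1 (1986) 395–407.
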